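# How Many Heads Make an SSM When Attention Reads Its Input?

Claude

*Autonomous unpublished manuscript*

### A Topological Head-Count Law

## Abstract

A linear state space model (SSM) of interaction rank $k$ needs exactly $k$ attention heads when the attention weights depend only on position. We ask how many it needs when the weights may also depend on the tokens. The answer involves $p\#d$, the least $N$ for which there is a bilinear map $\mathbb R^p\times\mathbb R^d\to\mathbb R^N$ without zero divisors.

We prove three main results. First, the **Head-Count Law**: almost every SSM with $m$ states, $d$ inputs and $p$ outputs needs exactly $\min(m,\,p\#d)$ heads with bounded weights, although its interaction rank is $\min(m,pd)$. With 16 channels and 256 states, the count falls from 256 to 23. Second, the **Response Dimension Theorem**: for every SSM, the rank of one Jacobian gives the head count within a factor of two. The count is at least $\sqrt k$, and equality is possible only with 1, 2, 4 or 8 heads. Third, an **Approximation Law**: when $m\ge p+d-1$, unbounded weights and arbitrarily small error save no heads, but with fewer states they can. Exactly $p\#d+1$ softmax heads, with nonlinear keys and a sink, are needed to approximate all SSMs.

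## 1 Introduction: Positional and Content-Dependent Heads

An attention head applies one value matrix to every token and mixes the results with scalar weights. An SSM applies a different matrix at each lag. Ghodsi [12] compared the two through the *interaction rank* $k$, the dimension of the span of the lag matrices, and proved two theorems about head counts. Theorem 4.2 of that paper allows the weights to be arbitrary functions of the input, and shows that one head cannot approximate a certain SSM. Theorem 4.4 allows any number of heads, restricts the weights to be positional, and shows that $k$ heads are necessary and sufficient.

Neither theorem covers several heads whose weights read the input. Is the interaction rank still the head count?

It is not. If $J$ is the quarter turn of the plane, then for every $2\times2$ matrix $W$ and every $x\ne0$,

$$
Wx=\frac{\langle x,Wx\rangle}{|x|^2}\,x+\frac{\langle Jx,Wx\rangle}{|x|^2}\,Jx. \tag{1}
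$$

Two heads with value matrices $I$ and $J$ therefore reproduce every two-channel SSM, including those of interaction rank four. The value matrices need only match the action of each lag matrix on one token at a time.

Identity (1) is complex division, and it extends to any bilinear multiplication without zero divisors. Our main theorem is a converse. If fewer than $m$ heads with bounded weights represent a *single* SSM with $m$ states in general position, then their value matrices form such a multiplication. They consequently represent *every* SSM with the same input and output dimensions. This ties the head count to the real division algebras and to immersions of projective spaces.

## 2 Related Work: Head Counts and Spaces of Operators

**Attention as a Linear Filter.** Cordonnier et al. [8] realize a convolution with one positional head per tap. Li et al. [15] give a rank lower bound, $\min(L,d)$ heads for some convolution with $L$ taps, by reducing to one output channel. Ghodsi [12] finds the exact positional count for every SSM. More recently, Song [20] uses one head per shared temporal kernel, and Rochau [18] bounds the rank of an individual read–write operator. Lower bounds for content-dependent heads are known for other targets, such as retrieval tasks [22] and Boolean functions [17]. We know of no earlier determination of the content-dependent count for SSMs.

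**Spaces of Operators.** A space $\mathcal U$ of matrices is *transitive* if $\mathcal Ux$ is the whole target space for each $x\neq0$. Over $\mathbb C$ the least dimension of such a space is $p+d-1$, by a result of Azoff (see [9]). The matrices $W$ with $Wx\in\mathcal Ux$ for all $x$ form the *reflexive closure* of $\mathcal U$, whose dimension is bounded over algebraically closed fields in [2]. Our Lemma 3.3 is a quantitative form of the rank-one duality used in that literature. The inequality $k\le rs$ in Section 4.2 is due to Briët et al. [7, Theorem 1.13]. We add its equality case and the consequence for heads.

**Nonsingular Bilinear Maps.** The numbers $p\#d$ go back to Hopf and Stiefel and are surveyed by Shapiro [19, Chapter 12]. They also arise in motion planning [11] and phase retrieval [21]. We use known values of $p\#d$ and prove no new ones.

## 3 The Bilinear Framework

Let $X=[x_1,\dots,x_n]\in\mathbb R^{d\times n}$. A linear SSM with $m$ states is the map $F$ given by

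$$
y_i=\sum_{j\le i}W(i-j)\,x_j,\qquad W(\tau)=C\bar A^\tau\bar B\in\mathbb R^{p\times d},\qquad \bar A\in\mathbb R^{m\times m}.
$$

We assume $F\ne0$ and write $S=\operatorname{span}\{W(0),\dots,W(n-1)\}$ and $k=\dim S$. Any finite list of lag matrices comes from an SSM, by taking $\bar A$ to be a shift register. Vector norms $|\cdot|$ are Euclidean. As in [12], the error between two maps is

$$
\|F-f\|_\infty=\sup_{\|X\|_F\le1}\|F(X)-f(X)\|_F .
$$

### 3.1 Content-Dependent Head Counts

**Definition 3.1 (Head Counts).** An *$H$-head model* is a map $f$ of the form

$$
\hat y_i=\sum_{h=1}^H\sum_{j=1}^n\alpha^{(h)}_{ij}(X)\,V_hx_j ,
$$

with $V_h\in\mathbb R^{p\times d}$ and arbitrary real functions $\alpha_{ij}^{(h)}$.

- The *exact count* $H_{\rm ex}$ is the least $H$ for which some model with bounded weights equals $F$.
- The *approximate count* $H_{\rm ap}$ is the least $H$ for which $\inf_f\|F-f\|_\infty=0$, with no restriction on weights or value matrices.

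For $H=1$ this is the model class of [12, Theorem 4.2]. Expanding each $W(\tau)$ in a basis of $S$ shows that $H_{\rm ap}\le H_{\rm ex}\le k$, and Cayley–Hamilton gives $k\le m$.

Call the weights *local* if $\alpha_{ij}^{(h)}(X)=a_h(i-j,x_j)$ for $j\le i$ and $\alpha_{ij}^{(h)}=0$ for $j>i$. Both counts will be attained by local weights, while our lower bounds let the weights read all of $X$.

**Definition 3.2 (Response Map and Value Map).** For $u\in\mathbb R^p$ and $x\in\mathbb R^d$, set

$$
w(u,x)=\big(u^\top W(\tau)x\big)_{\tau=0}^{n-1},\qquad v(u,x)=\big(u^\top V_hx\big)_{h=1}^H .
$$

A bilinear map is *nonsingular* if it vanishes only when one of its arguments is zero. The least target dimension of a nonsingular bilinear map on $\mathbb R^p\times\mathbb R^d$ is denoted $p\#d$.

Thus $w(u,x)$ is the scalar impulse response obtained by driving the SSM along $x$ and reading it along $u$. Every bilinear map into $\mathbb R^H$ is the value map of some $V_1,\dots,V_H$.

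**Lemma 3.3 (Duality).**

1. The matrices $V_1,\dots,V_H$ represent $F$ with bounded weights if and only if there is a constant $K$ such that
$$
|w(u,x)|\le K\,|v(u,x)|\quad\text{for all }u,x. \tag{2}
$$
In that case bounded local weights suffice.
2. Fix $V_1,\dots,V_H$. Let $\gamma$ be the maximum of $|w(u,x)|$ over unit vectors with $v(u,x)=0$, or $0$ if there are none. Then $\gamma\le\inf_\alpha\|F-f\|_\infty\le n\gamma$. The upper bound holds even if the infimum is restricted to smooth local weights.
3. If $w$ is nonsingular on $P\times Q$ for subspaces of dimensions $p'$ and $d'$, then $H_{\rm ap}\ge p'\#d'$.

*Proof.* Put $M=M(x)=[V_1x,\dots,V_Hx]$, so that $v(u,x)=M^\top u$.

**Part (1).** On the input $X=[x,0,\dots,0]$, equality of the outputs gives
$$
W(\tau)x=\sum_h\alpha^{(h)}_{\tau+1,1}(X)V_hx .
$$
Pairing with $u$ and applying Cauchy–Schwarz gives (2).

Conversely, (2) makes $M^\top u\mapsto u^\top W(\tau)x$ a well-defined linear functional of norm at most $K$ on the range of $M^\top$. Represent it by a vector $a(\tau,x)$ with $|a(\tau,x)|\le K$. Then $Ma(\tau,x)=W(\tau)x$, so the coordinates of $a$ are the required local weights.

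**Part (2).** If $u,x$ are unit vectors with $v(u,x)=0$, then every model output on $[x,0,\dots,0]$ is orthogonal to $u$. The error is therefore at least $|w(u,x)|$.

For the upper bound, take $\lambda>0$ and the smooth local weights
$$
a^\lambda(\tau,x)=M^\top(MM^\top+\lambda I)^{-1}W(\tau)x .
$$
The residual is $\rho_\lambda(\tau,x)=\lambda(MM^\top+\lambda I)^{-1}W(\tau)x$. As $\lambda\downarrow0$, its norm decreases to the distance from $W(\tau)x$ to the range of $M$. By the definition of $\gamma$, this distance is at most $\gamma|x|$.

For $\varepsilon>0$, the open sets $\{x:|\rho_\lambda(\tau,x)|<\gamma|x|+\varepsilon\text{ for all }\tau<n\}$ thus increase as $\lambda\downarrow0$ and cover the closed unit ball. One of them contains the ball. For that $\lambda$, summing over the $n$ lags gives error at most $n(\gamma+\varepsilon\sqrt n)$.

**Part (3).** If $H<p'\#d'$, then $v$ vanishes at a pair of unit vectors in $P\times Q$. By Part (2), the error is at least the minimum of $|w|$ over all unit pairs in $P\times Q$. This minimum is positive and does not depend on the model. ∎

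### 3.2 Known Facts about $p\#d$

We use the following published results; see [19, Chapter 12].

- **(F1)** $\max(p,d)\le p\#d\le p+d-1$. Polynomial multiplication gives the upper bound.
- **(F2)** If $\binom{p+d-2}{p-1}$ is odd, then $p\#d=p+d-1$ (Hopf–Stiefel).
- **(F3)** $d\#d=d$ if and only if $d\in\{1,2,4,8\}$ [6, 13].
- **(F4)** If $N\ge d\#d$ and $N>d$, then $\mathbb{RP}^{d-1}$ immerses in $\mathbb R^{N-1}$ [1]. Davis [10] proved that $\mathbb{RP}^{2(q+\nu(q)-1)}$ does not immerse in $\mathbb R^{4q-2\nu(q)}$, where $\nu(q)$ counts the ones in the binary expansion of $q$. Taking $q=\lfloor(d-1)/2\rfloor-\lceil\log_2d\rceil$ for large $d$ gives $d\#d\ge2d-O(\log d)$.
- **(F5)** $10\#11=17$, and $d\#d$ takes the values in the last row of Table 1.

| Channels $d$ | 2 | 3 | 4 | 5 | 8 | 9 | 10 | 11 | 12 | 13 | 16 |
|---|---|---|---|---|---|---|---|---|---|---|---|
| Positional heads, $d^2$ | 4 | 9 | 16 | 25 | 64 | 81 | 100 | 121 | 144 | 169 | 256 |
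| Content-dependent heads, $d\#d$ | 2 | 4 | 4 | 8 | 8 | 16 | 16 | 17 | 17 | 19 | 23 |

*Table 1: Head counts for almost every SSM with $p=d$ and $n\ge m\ge d^2$. By Theorems 4.2 and 5.1, the last row is both $H_{\rm ex}$ and $H_{\rm ap}$.*

## 4 Theoretical Analysis: The Head-Count Law

We first compute the exact count under an explicit genericity condition. We then drop that condition, at the cost of a factor of two.

### 4.1 SSMs in General Position

If $\bar A$ has distinct eigenvalues $\lambda_1,\dots,\lambda_m\in\mathbb C$, diagonalizing it gives
$$
W(\tau)=\sum_{\ell=1}^m\lambda_\ell^\tau\,c_\ell b_\ell^\top,\qquad c_\ell\in\mathbb C^p,\quad b_\ell\in\mathbb C^d .
$$

**Definition 4.1 (General Position).** The SSM is in *general position* if $\bar A$ has distinct eigenvalues, any $\min(m,p)$ of the $c_\ell$ are linearly independent, and any $\min(m,d)$ of the $b_\ell$ are linearly independent.

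Fix any $\bar A$ with distinct eigenvalues. Then almost every real pair $(\bar B,C)$ gives general position, because each relevant minor is a nonzero polynomial in $(\bar B,C)$. For $n\ge m$, the Vandermonde matrix $(\lambda_\ell^\tau)$ has rank $m$, so $k=\dim_{\mathbb C}\operatorname{span}\{c_\ell b_\ell^\top\}$. The same reasoning then gives $k=\min(m,pd)$ almost everywhere.

**Theorem 4.2 (Head-Count Law).** *Let $F$ be in general position and let $n\ge m$. If $H<m$ heads represent $F$ with bounded weights, then their value map is nonsingular. Consequently,*
$$
H_{\rm ex}=\min(m,\;p\#d).
$$

*Proof.* Assume that (2) holds and that $v$ is singular. We show that $H\ge m$. We will use one consequence of general position: a subfamily of the $b_\ell$ that does not span $\mathbb C^d$ is independent, and likewise for the $c_\ell$.

**Step 1: Differentiate at a zero.** Suppose $v(u,x)=0$. Then $w(u,x)=0$ by (2). If also $v(u',x)+v(u,x')=0$, then $v(u+tu',x+tx')=t^2v(u',x')$. By (2), $w(u+tu',x+tx')=O(t^2)$, so its linear term vanishes. Hence, at every zero $(u,x)$ of $v$,

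$$
v(u',x)+v(u,x')=0\quad\Longrightarrow\quad w(u',x)+w(u,x')=0. \tag{3}
$$

**Step 2: Choose the zero.** Pick $u\ne0$ for which $Q=\{x':v(u,x')=0\}$ is nonzero. Split the modes into
$$
\mathcal J=\{\ell:b_\ell^\top x'=0\text{ for all }x'\in Q\},\qquad \mathcal I=\{1,\dots,m\}\setminus\mathcal J .
$$
Since $Q$ is not a finite union of proper subspaces, it contains a nonzero $x$ with $b_\ell^\top x\ne0$ for every $\ell\in\mathcal I$.

**Step 3: Count the modes in $\mathcal J$.** The vectors $b_\ell$ with $\ell\in\mathcal J$ annihilate $Q\neq0$, so they are independent. Thus $|\mathcal J|\le d-\dim Q$. The subspace $R=v(u,\mathbb R^d)\subseteq\mathbb R^H$ has dimension $d-\dim Q$, so
$$
\dim R\ge|\mathcal J|. \tag{4}
$$

**Step 4: Count the modes in $\mathcal I$.** Since $w(u,x)=0$, the Vandermonde matrix gives $(c_\ell^\top u)(b_\ell^\top x)=0$ for all $\ell$. Hence $c_\ell^\top u=0$ for $\ell\in\mathcal I$. As $u\ne0$, these $c_\ell$ are independent.

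Let $P=\{u':v(u',x)\in R\}$. For $u'\in P$, choose $x'$ with $v(u',x)+v(u,x')=0$. By (3) and the Vandermonde matrix,
$$
(c_\ell^\top u')(b_\ell^\top x)+(c_\ell^\top u)(b_\ell^\top x')=0\quad\text{for all }\ell .
$$
For $\ell\in\mathcal I$ the second term vanishes and $b_\ell^\top x\neq0$, so $c_\ell^\top u'=0$. Therefore $p-\dim P\ge|\mathcal I|$. Since $P$ is the kernel of the map $u'\mapsto v(u',x)$ into $\mathbb R^H/R$,
$$
H-\dim R\ge|\mathcal I|. \tag{5}
$$

**Step 5: Conclude.** Adding (4) and (5) gives $H\ge m$. This proves the first assertion, and with it $H_{\rm ex}\ge\min(m,p\#d)$.

We already know $H_{\rm ex}\le m$. A nonsingular $v$ satisfies $|v(u,x)|\ge c|u||x|$ for some $c>0$, by compactness. It therefore satisfies (2) for every SSM, so $H_{\rm ex}\le p\#d$. ∎

**Remark 4.3 (One SSM Forces All).** When $v$ is nonsingular, $M(x)a=Wx$ has a solution with $|a|\le\|W\|_2/c$ for every matrix $W$. So value matrices that represent one SSM in general position with bounded weights and $H<m$ represent all SSMs with the same $p$ and $d$. With weights reading all of $X$, they also represent every selective model $y_i=\sum_jW_{ij}(X)x_j$ with bounded operators. When $p=d<H$, they yield an immersion of $\mathbb{RP}^{d-1}$ in $\mathbb R^{H-1}$ by (F4).

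The same dichotomy settles two related counts.

**Corollary 4.4 (Narrow Heads and Convolutions).**

1. *In Theorem 4.2, suppose the eigenvalues are real and each $V_h$ must have rank one. Then the exact count is $\min(m,\,p+d-1)$.*
2. *For almost every convolution with $L\le n$ taps $W(0),\dots,W(L-1)$, we have $H_{\rm ex}=\min(L,\,p\#d)$.*

*Proof.* **Part (1).** The $m$ matrices $c_\ell b_\ell^\top$ suffice. By Theorem 4.2, it remains to show that the least number of rank-one matrices with a nonsingular value map is $p+d-1$. This follows from the complement argument of [4]. Given at most $p+d-2$ rank-one matrices, choose $u\ne0$ annihilating up to $p-1$ of them and $x\ne0$ annihilating the rest. Conversely, regard $u$ and $x$ as coefficient vectors of polynomials and evaluate their product at $p+d-1$ distinct real points.

**Part (2).** Regard $w$ as taking values in $\mathbb R^L$. For nonzero $u$ and $x$, it is a surjective linear function of the taps. By the parametric transversality theorem, for almost every choice of taps the differential of $w$ has rank $L$ at each zero with $u,x\ne0$. If $v$ is singular and satisfies (2), then (3) gives $\ker Dv\subseteq\ker Dw$ at such a zero, so $H\ge L$. If $v$ is nonsingular, then $H\ge p\#d$. Both upper bounds hold as before. ∎

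### 4.2 Beyond General Position: The Response Dimension

Let $\Gamma=w(\mathbb R^p\times\mathbb R^d)\subseteq\mathbb R^n$ be the set of all scalar impulse responses. The interaction rank is the dimension of its *linear span*. For content-dependent heads, the relevant quantity is the dimension of the set itself.

**Definition 4.5 (Response Dimension).** The *response dimension* $\delta$ is the dimension of the semialgebraic set $\Gamma$. Equivalently, it is the rank of the Jacobian of $w$ at a generic point. We also set
$$
r=\max_x\dim\{Tx:T\in S\},\qquad s=\max_u\dim\{T^\top u:T\in S\},
$$
and write $Sx$ and $S^\top u$ for the two spaces on the right.

**Theorem 4.6 (Response Dimension Theorem).** *Every SSM satisfies*
$$
\max(r,s)\le H_{\rm ap}\le H_{\rm ex}\le\delta\le r+s-1 .
$$
*In particular, both counts lie in the interval $(\delta/2,\delta]$.*

*Proof.* **Step 1: The lower bound.** Choose $x$ with $\dim Sx=r$. Then $w$ is nonsingular on $Sx\times\mathbb Rx$, so Lemma 3.3(3) gives $H_{\rm ap}\ge r\#1=r$. Using $\mathbb Ru\times S^\top u$ gives $H_{\rm ap}\ge s$.

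**Step 2: A model with $\delta$ heads.** We use a generic projection, as in the theory of reductions of ideals [16], together with standard facts on semialgebraic dimension [5, Section 2.8].

The closure $\bar\Gamma$ is a cone of dimension $\delta$. Its unit vectors form a compact semialgebraic set $\Sigma$ of dimension $\delta-1$. The set
$$
\{(\Pi,z)\in\mathbb R^{\delta\times n}\times\Sigma:\Pi z=0\}
$$
has dimension $(\delta-1)+(\delta n-\delta)<\delta n$. Hence almost every $\Pi$ vanishes nowhere on $\Sigma$. For such a $\Pi$, compactness gives $|z|\le K|\Pi z|$ on $\Gamma$. Taking $V_h=\sum_\tau\Pi_{h\tau}W(\tau)$ makes $v=\Pi w$, so (2) holds.

**Step 3: The Jacobian rank.** At a generic point, the image of the Jacobian is $w(\mathbb R^p,x)+w(u,\mathbb R^d)$. These two spaces have dimensions $\dim Sx\le r$ and $\dim S^\top u\le s$. Both contain $w(u,x)\ne0$, so $\delta\le r+s-1$. ∎

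**Remark 4.7 (Sharpness).** For a channel-wise SSM, the lag matrices are diagonal and the all-ones vector gives $r=k$. Hence $H_{\rm ap}=\delta=k$, and reading the input saves nothing.

At the other extreme, let $S$ consist of all upper triangular $d\times d$ matrices. At the all-ones pair, the kernel of the Jacobian is $\{u'_a+x'_b=0\text{ for }a\le b\}$, which is a line. Thus $r=s=d$ and $\delta=2d-1$. If $N$ is the upper shift, then $x,Nx,\dots,N^{d-1}x$ span $Sx$ for every $x$. Lemma 3.3(2) gives $H_{\rm ap}=d$, so the factor of two cannot be improved for $H_{\rm ap}$.

We can now identify the largest possible saving over the positional count.

**Theorem 4.8 (Square-Root Barrier).** *Every SSM satisfies $k\le H_{\rm ap}^2$. For $k>1$, equality holds if and only if*
$$
S=P\otimes Q:=\operatorname{span}\{yz^\top:y\in P,\ z\in Q\}
$$
*for subspaces with $\dim P=\dim Q\in\{2,4,8\}$.*

*Proof.* **Step 1: The inequality $k\le rs$.** We derive this inequality of [7] by a Flanders-type perturbation argument, which also exposes the equality case.

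Choose $x_0$ so that $P=Sx_0$ has dimension $r$. Let $S_0=\{T\in S:Tx_0=0\}$, which has dimension $k-r$. Choose $T_1,\dots,T_r\in S$ so that the vectors $T_ax_0$ form a basis of $P$.

Every $T\in S_0$ has range in $P$. Otherwise $Tx\notin P$ for some $x$. For small $t\ne0$, the images of $x_0+tx$ under $T_1,\dots,T_r,T$ would then be independent, contradicting the definition of $r$.

For nonzero $u\in P$, the space $S_0^\top u$ is orthogonal to $x_0$, whereas $S^\top u$ is not. Hence $\dim S_0^\top u\le s-1$. A matrix $T\in S_0$ is determined by the values of $T^\top$ on a basis of $P$. Therefore $k-r\le r(s-1)$, and Theorem 4.6 gives $k\le rs\le H_{\rm ap}^2$.

**Step 2: A rigidity observation.** Let $\mathcal T$ be a space of matrices with ranges in $P$. Suppose $\dim\mathcal T=rq$ and $\dim\mathcal T^\top u\le q$ for all $u\in P$. We claim that $\mathcal T=P\otimes Q$ for some $Q$ of dimension $q$.

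Let $u_1,\dots,u_r$ be a basis of $P$. The map $T\mapsto(T^\top u_a)_a$ injects $\mathcal T$ into the product of the spaces $Q_a=\mathcal T^\top u_a$. By dimension it is onto, and each $Q_a$ has dimension $q$. It follows that
$$
\mathcal T^\top(u_1+\dots+u_r)=Q_1+\dots+Q_r .
$$
This space has dimension at most $q$, so the $Q_a$ coincide. The claim follows.

**Step 3: The equality case.** Suppose $k=H^2$ with $H=H_{\rm ap}\ge2$. Then $r=s=H$, and Step 2 gives $S_0=P\otimes Q_0$ with $\dim Q_0=H-1\ge1$.

For $x\notin Q_0^\perp$ we have $Sx\supseteq S_0x=P$, and hence $Sx=P$. Such $x$ are dense, so every matrix in $S$ has range in $P$. Applying Step 2 to $S$ gives $S=P\otimes Q$ with $\dim Q=H$.

Now $w$ is nonsingular on $P\times Q$, so $H\ge H\#H$ by Lemma 3.3(3). By (F1) and (F3), $H\in\{2,4,8\}$. Conversely, for such an $S$, compose a nonsingular map $P\times Q\to\mathbb R^{\dim P}$ with the orthogonal projections onto $P$ and $Q$. The resulting value map satisfies (2). ∎

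## 5 Approximation Properties: Unbounded Weights and Softmax

Approximation under a fixed norm bound requires $H_{\rm ex}$ heads. Indeed, a model with weights bounded by $K$ and error $\varepsilon$ satisfies $|w|\le K\sqrt{nH}\,|v|+\varepsilon$ on unit pairs. If the value matrices also stay bounded as $\varepsilon\to0$, a subsequential limit satisfies (2). We now remove the norm bound.

### 5.1 When the Law Survives Approximation

**Theorem 5.1 (Approximation Law).** *Let $F$ be in general position and let $n\ge m$. Then*

$$
H_{\rm ap}\ge\max\{p'\#d':\ 1\le p'\le p,\ \ 1\le d'\le d,\ \ p'+d'\le m+1\}. \tag{6}
$$

*In particular:*

1. *If $m\ge p+d-1$, then $H_{\rm ap}=p\#d$.*
2. *If $p=d$ and $m\le2^{\lceil\log_2d\rceil}$, then $H_{\rm ap}=m$.*
3. *If $p=d$, then $H_{\rm ex}-H_{\rm ap}=O(\log d)$, uniformly in $m$.*

*Proof.* **Step 1: Restrict to subspaces.** Fix $p',d'$ as in (6). Since $p'\le\min(m,p)$, any $p'$ of the $c_\ell$ are independent. For a generic real matrix $G\in\mathbb R^{p\times p'}$, any $p'$ of the vectors $G^\top c_\ell$ are also independent, since each determinant is a nonzero polynomial in $G$.

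The range $P$ of $G$ then has dimension $p'$, and a nonzero $u\in P$ annihilates at most $p'-1$ of the $c_\ell$. Choose $Q$ of dimension $d'$ in the same way for the $b_\ell$.

Since $(p'-1)+(d'-1)<m$, any nonzero $u\in P$ and $x\in Q$ have $(c_\ell^\top u)(b_\ell^\top x)\ne0$ for some $\ell$. So $w$ is nonsingular on $P\times Q$, and Lemma 3.3(3) gives (6).

**Step 2: Choose the dimensions.** For (1), take $p'=p$ and $d'=d$.

For (2), let $D=2^{\lceil\log_2d\rceil}$ and work in $\mathbb F_2[y,z]/(y^d,z^d)$. The element $(y+z)^{D-1}=\sum_iy^iz^{D-1-i}$ contains the nonzero monomial $y^{d-1}z^{D-d}$. Hence $(y+z)^{m-1}\ne0$. This gives $p',d'\le d$ with $p'+d'=m+1$ and $\binom{m-1}{p'-1}$ odd. By (F2), $p'\#d'=m$.

For (3), take $p'=d'=\min(d,\lceil m/2\rceil)$. Then (F4) gives $H_{\rm ap}\ge\min(m,2d)-O(\log d)$. In each case Theorem 4.2 supplies the upper bound. ∎

One might expect the two counts to agree for every SSM in general position. They differ on a nonempty open set of SSMs.

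**Theorem 5.2 (Approximation Can Save a Head).** *Let $p=10$, $d=11$, $m\in\{17,18,19\}$ and $n\ge m$. Every SSM in general position with real eigenvalues has*
$$
H_{\rm ap}=16,\qquad H_{\rm ex}=17 .
$$

*Proof.* Theorem 4.2 and (F5) give $H_{\rm ex}=17$. Since $\binom{15}{7}$ is odd, (6) and (F2) give $H_{\rm ap}\ge8\#9=16$. For the upper bound, we construct a value map whose zeros can all be moved close to a single zero of $w$.

**Step 1: A zero of the response map.** The modal vectors are real. Choose a unit vector $u_0\in\mathbb R^{10}$ orthogonal to $c_1,\dots,c_9$. Choose a unit vector $x_0\in\mathbb R^{11}$ orthogonal to $b_{10},\dots,b_m$, of which there are at most ten. Then $w(u_0,x_0)=0$.

**Step 2: An octonion value map.** For pairs of octonions $u=(u_1,u_2)$ and $x=(x_1,x_2)$, set

$$
v(u,x)=\big(u_1x_1-\bar x_2u_2,\ \ x_2u_1+u_2\bar x_1\big)\in\mathbb R^{16}. \tag{7}
$$

We use an observation of Lam [14]: if $u_2$ and $x_2$ lie in a common subalgebra $\mathbb R[z]$, then $v(u,x)=0$ forces $u=0$ or $x=0$.

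To check this, suppose $v(u,x)=0$ and $x\ne0$. If $u_1=0$, the two equations give $u_2=0$. If $u_1\ne0$, then $x_1=u_1^{-1}(\bar x_2u_2)$. All four entries then lie in the unital subalgebra generated by $u_1$ and $z$, which is associative by Artin's theorem (see [3]). Multiplying the second equation on the right by $x_1$ gives $(|x_1|^2+|x_2|^2)u_2=0$. Hence $u_2=0$, and the equations give $x=0$, a contradiction.

**Step 3: Confine the zeros.** Restrict to $u_2\in\operatorname{span}(1,\mathbf i)$ and $x_2\in\operatorname{span}(1,\mathbf i,\mathbf j)$. This gives a map $\mathbb R^{10}\times\mathbb R^{11}\to\mathbb R^{16}$. By Step 2, at any zero with $u,x\ne0$, the $\mathbf i$-coordinate of $u_2$ and the $\mathbf j$-coordinate of $x_2$ are both nonzero.

Precompose with orthogonal maps so that these two coordinates become $\langle u_0,u\rangle$ and $\langle x_0,x\rangle$. Write $u^\perp$ and $x^\perp$ for the components orthogonal to $u_0$ and $x_0$. By compactness and homogeneity, there is a $K$ such that all these zeros satisfy
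$$
|u^\perp|\le K|\langle u_0,u\rangle|,\qquad |x^\perp|\le K|\langle x_0,x\rangle| .
$$

**Step 4: Contract the zeros.** For $t>0$, define the value map
$$
v_t(u,x)=v\big(\langle u_0,u\rangle u_0+u^\perp/t,\ \ \langle x_0,x\rangle x_0+x^\perp/t\big).
$$
Unit vectors with $v_t(u,x)=0$ satisfy $|u^\perp|,|x^\perp|\le Kt$. Since $w(u_0,x_0)=0$, they satisfy $|w(u,x)|=O(t)$ uniformly. By Lemma 3.3(2), sixteen heads achieve error $O(t)$. ∎

### 5.2 Softmax Heads

Softmax weights are positive and normalized. We consider heads with weights

$$
\alpha^{(h)}_{ij}=\frac{\exp\langle q_i,\kappa^{(h)}_j(x_j)\rangle}{1+\sum_{l\le i}\exp\langle q_i,\kappa^{(h)}_l(x_l)\rangle}\qquad(j\le i), \tag{8}
$$

and $\alpha_{ij}^{(h)}=0$ for $j>i$. The queries $q_i$ are positional, and each key is a smooth function of its own token. The $1$ in the denominator is a sink with zero value.

**Theorem 5.3 (Softmax Costs At Most One Head).** *Every SSM can be approximated to any accuracy by $H_{\rm ap}+1$ heads of the form (8). For $n\ge2pd$, the least number of such heads that suffices for all SSMs with $d$ inputs and $p$ outputs is exactly $p\#d+1$.*

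*Proof.* **Part I (Sufficiency).** By the two inequalities of Lemma 3.3(2), $F$ is approximated to any accuracy by $H=H_{\rm ap}$ heads with smooth local weights $a_h$. Fix such a model, and add a head with $V_0=-\sum_{h=1}^HV_h$ and $a_0=0$.

Let $\eta>0$, and let $q_i$ be the $i$th standard basis vector of $\mathbb R^n$. For $i\ge j$, let the $i$th coordinate of $\kappa_j^{(h)}(x)$ be $2\log\eta+\eta\,a_h(i-j,x)$, and set the other coordinates to zero. Uniformly on the unit ball,
$$
\eta^{-3}\alpha_{ij}^{(h)}=\frac{\eta^{-1}\exp\big(\eta\,a_h(i-j,x_j)\big)}{1+O(\eta^2)}=\eta^{-1}+a_h(i-j,x_j)+O(\eta).
$$
Use the value matrices $\eta^{-3}V_h$. The terms in $\eta^{-1}$ cancel because $\sum_{h=0}^HV_h=0$. The softmax layer therefore converges to the fixed model as $\eta\to0$. Finally, $H_{\rm ap}\le p\#d$ for every SSM, by Step 5 of Theorem 4.2.

**Part II (Necessity).** Let the lag matrices include all matrix units and their negatives, and suppose $H\le p\#d$. The $H-1$ forms $u^\top(V_h-V_H)x$ have a common zero at a pair of unit vectors. At that pair the numbers $u^\top V_hx$ are all equal. Replacing $u$ by $-u$ if necessary, they are all nonpositive.

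On the input $[x,0,\dots,0]$, nonnegative weights give $u^\top\hat y_i\le0$ for every $i$. However, some lag has $u^\top W(\tau)x=\max_{a,b}|u_ax_b|\ge(pd)^{-1/2}$. The error is thus at least $(pd)^{-1/2}$. ∎

## 6 Explicit Verification

The following two examples can be checked by hand.

### 6.1 Example I: Rank Four with Two Heads

**Setup:** Take
$$
\bar A=\operatorname{diag}\big(\tfrac12,\tfrac13,\tfrac14,\tfrac15\big),\qquad
C=\begin{pmatrix}1&0&1&1\\0&1&1&-1\end{pmatrix},\qquad
\bar B^\top=\begin{pmatrix}1&0&1&1\\0&1&1&2\end{pmatrix},\qquad n\ge4 .
$$
The columns of $C$ are pairwise independent, as are those of $\bar B^\top$. This stable SSM is therefore in general position.

**Results:** The first three matrices $c_\ell b_\ell^\top$ span the symmetric matrices and the fourth is not symmetric, so $k=4$. Identity (1) represents the SSM with two heads and weights bounded by $\max_\tau\|W(\tau)\|_2$. By Theorem 5.1, one head cannot approximate it.

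### 6.2 Example II: A Threshold at 23 Heads

**Setup:** Let $p=d=16$ and $n=256$, and let the lag matrices be the 256 matrix units. Then $k=256$ and $|w(u,x)|=|u||x|$.

**Results:** Append to (7) the commutator $u_2x_2-x_2u_2$, which has seven real coordinates. This is Lam's map into $\mathbb R^{23}$ [14]. Commuting octonions lie in a common $\mathbb R[z]$, so the map is nonsingular by Step 2 of Theorem 5.2. Hence 23 heads have error zero. Since $16\#16=23$, Lemma 3.3(2) shows that every model with 22 heads has error at least $1$. The unit gap that [12] proves for one head persists here up to the last head.

## 7 Discussion: What the Head Count Measures

A head count measures how many value matrices a layer must hold. The savings above are paid for in the keys, which solve a small linear system for each token. They do not imply a saving in arithmetic, and we make no claim about softmax layers whose keys are linear in the token.

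Two features of the model matter:

- **Normalization.** The exact weights can be taken to depend on a token only through $x/|x|$ (Appendix A). When $H<k$, they cannot be continuous at $X=0$, since scaling the input to zero would put every $W(\tau)$ in the span of the $V_h$. Smooth weights suffice for approximation.
- **Linear values.** As in [12], the values carry no bias. With biases, $p$ heads could each write one output coordinate, so lower bounds above $p$ are specific to bias-free values.

Two gaps remain. We have not determined $H_{\rm ap}$ for every SSM in general position with $m<p+d-1$, and Theorem 5.2 shows that the answer is not always $\min(m,p\#d)$. Also, $p\#d$ itself is unknown in general. By Theorem 4.2, tabulating the generic head count in all dimensions is equivalent to that classical problem.

## 8 Conclusion

Positional heads must span the lag matrices of an SSM, whereas content-dependent heads need only match their action on each token. For any SSM, this replaces the dimension of the span of its scalar impulse responses by the dimension of that set, up to a factor of two. For an SSM in general position, the exact count is $\min(m,p\#d)$. With $d$ channels and enough states, $d^2$ positional heads can therefore be replaced by $2d-O(\log d)$ content-dependent heads, and the obstruction to using fewer is topological.

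## Appendix A: Fixed-Dimensional Features

When $\bar A$ is invertible, the exact models can be written as causally masked linear attention with feature dimension $m$, independent of $n$.

Assume (2). The minimum-norm choice of weights is $a(\tau,x)=M(x)^+W(\tau)x$, where $M^+$ is the pseudoinverse. It is bounded by $K$ and is unchanged when $x$ is multiplied by a nonzero scalar.

By Cayley–Hamilton, there are scalars $\phi_t(i)$ with $\bar A^i=\sum_{t=0}^{m-1}\phi_t(i)\bar A^t$. Let $\psi_t^{(h)}(j,x)$ be the $h$th coordinate of $M(x)^+C\bar A^{t-j}\bar Bx$. Since $\bar A^{i-j}=\sum_t\phi_t(i)\bar A^{t-j}$,
$$
a_h(i-j,x_j)=\big\langle\phi(i),\,\psi^{(h)}(j,x_j)\big\rangle\qquad(j\le i).
$$
This is the masked linear-attention model of [12] with one change: the key feature reads its own token.
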